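\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{recipe}{Recipe}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Chat}{\widehat{\mathcal{C}}}
\newcommand{\qhat}{\hat q}
\newcommand{\Xt}{X_{\rm test}}
\newcommand{\Yt}{Y_{\rm test}}
\newcommand{\tY}{\tilde Y}

\title{Exact Conformal Prediction Under Label Noise via Signed Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to cover a clean label when only noisy labels are available for calibration. Standard conformal prediction is valid if the noisy score stochastically dominates the clean one, but it can over-cover by a constant. Existing corrections for a known noise model pay a safety margin of order $n^{-1/2}$. We extend the dominance theorem to calibration scores that carry weights of either sign. For any known invertible noise matrix, any score and any data distribution, this gives a randomized threshold whose clean coverage lies between $1-\alpha$ and $1-\alpha+O(e^{-cn})$, with calibration-conditional fluctuations of order $n^{-1/2}$. A two-stage variant is valid for every $n$, over-covers by $O(1/n)$, and agrees to first order with the plug-in rule that uses no margin. In contrast, no fixed margin brings the worst-case coverage error of the plug-in rule below order $n^{-1/2}$. The theory also covers regression with known additive noise, unknown noise with randomly audited labels, and non-monotone losses of bounded variation.
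\end{abstract}

\section{Introduction}

The labels used to calibrate a predictive model are often not the labels one wishes to predict. Annotators make mistakes, instruments add measurement error, and privacy mechanisms randomize responses on purpose. Conformal prediction \citep{vovk2005} turns $n$ clean calibration points into a set whose coverage is between $1-\alpha$ and $1-\alpha+1/(n+1)$, and is exactly $1-\alpha$ after randomization. It is natural to ask how much of this precision survives label noise.

The main theorem of \citet{einbinder2024} gives a first answer. If the noisy score stochastically dominates the clean score, then ignoring the noise yields coverage between $1-\alpha$ and $1-\alpha+1/(n+1)+u$, where $u$ is the largest gap between the two distribution functions. Dominance can fail, and $u$ does not shrink with $n$. Those authors leave open the problem of exact control on the clean labels from limited information about the noise. Later work assumes a known noise matrix, estimates the clean score distribution, and protects against the estimation error with a margin \citep{sesia2023,clarkson2024,penso2025,bortolotti2025}. This removes the dominance assumption, but the margins are of order $n^{-1/2}$ and can amount to several percentage points with thousands of samples.

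In this paper we show that marginal coverage needs no such margin. We replace each calibration point by a single score with a positive or negative weight, scan the scores from the largest down, and stop when the running total of the weights first passes a fixed level. This rule obeys an exact leave-one-out identity. The resulting Theorem~\ref{thm:main} contains the theorem of \citet{einbinder2024} as the case of unit weights. Negative weights let us cancel the noise, which makes dominance automatic, sets $u=0$, and leaves an exponentially small excess coverage. We apply the theorem to regression and classification, remove the first-order cost of the randomization, and extend the argument to general losses.

\section{Signed Conformal Prediction Under Label Noise}

\subsection{Problem Setup}

Let $(X_i,Y_i,\tY_i)$, $i=1,\dots,n$, be i.i.d.\ triples of features, clean labels and noisy labels. Let $(\Xt,\Yt)$ be an independent copy of $(X_1,Y_1)$. The clean labels are hidden. We fix $\alpha\in(0,1)$ and a real-valued score function $s(x,y)$, fitted on separate data. A threshold $\qhat\in[-\infty,\infty]$ defines the set
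\[
\Chat(x)=\{y: s(x,y)\le \qhat\}.
\]
Write $R(t)=\P(s(\Xt,\Yt)>t)$. If $\qhat$ is independent of the test point, then $R(\qhat)$ is the clean miscoverage conditional on the calibration step, and
\[
\P\big(\Yt\in\Chat(\Xt)\big)=1-\E R(\qhat).
\]

From each observed calibration point, possibly with extra randomness, we will form a \emph{signed score}: a pair $(S_i,W_i)\in\R\times[-\gamma,\gamma]$, where $\gamma$ is a known constant. The pairs are i.i.d.\ and independent of the test point. Their signed tail function is
\[
G(t)=\E\big[W_1\ind{S_1>t}\big].
\]

\begin{recipe}[Conformal prediction with signed scores]\label{rec:one}
\leavevmode
\begin{enumerate}
\item Sort the pairs so that $S_{(1)}>\dots>S_{(n)}$, and put $S_{(0)}=+\infty$. Form the running totals $N_0=0$ and $N_j=W_{(1)}+\dots+W_{(j)}$.
\item Set $b=(n+1)\alpha-\gamma$ (the \emph{plain} rule). If the weights take values in $\{-\gamma,0,\gamma\}$, one may instead set $b=(n+1)\alpha-\gamma V$ with an independent $V\sim\mathrm{Unif}(0,1)$ (the \emph{smoothed} rule).
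\item Let $J$ be the first $j\in\{0,\dots,n\}$ with $N_j>b$, and output $\qhat=S_{(J)}$. If there is no such $j$, output $\qhat=-\infty$.
\end{enumerate}
\end{recipe}

With $S_i=s(X_i,\tY_i)$ and $W_i=\gamma=1$, the plain rule returns the $\lceil(n+1)(1-\alpha)\rceil$-th smallest noisy score. This is standard conformal prediction applied to noisy labels.

\begin{remark}[Ties]\label{rem:ties}
As is usual for two-sided coverage bounds, we assume that all scores have atomless laws. This can be arranged by adding $\eta U$ to the scores, where $\eta>0$ is arbitrarily small and each data point carries its own independent $U\sim\mathrm{Unif}(0,1)$ as an extra feature. Doing so averages $R$ and $G$ over the same shifts, so it preserves the hypotheses of Theorem~\ref{thm:main}. The lower bound in that theorem also holds for unperturbed scores if ties are ordered at random.
\end{remark}

\subsection{A Worked Example}\label{sec:example}

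Consider $K$ classes and \emph{random flip} noise: with probability $\epsilon<1$, independently of the data, the label is replaced by a uniform draw from $\{1,\dots,K\}$. Put $\gamma=(1+\epsilon)/(1-\epsilon)$, let $Y_i'$ be a fresh uniform label, and take
\begin{equation}\label{eq:flip}
(S_i,W_i)=
\begin{cases}
\big(s(X_i,\tY_i),\,+\gamma\big)&\text{with probability }1/(1+\epsilon),\\
\big(s(X_i,Y_i'),\,-\gamma\big)&\text{with probability }\epsilon/(1+\epsilon).
\end{cases}
\end{equation}
Let $\tilde R$ and $Q$ be the tail functions of $s(X_1,\tY_1)$ and $s(X_1,Y_1')$. Then $\tilde R=(1-\epsilon)R+\epsilon Q$, so $G=(\tilde R-\epsilon Q)/(1-\epsilon)=R$. The artificial negative points cancel the corrupted ones on average.

For $\epsilon=0.2$ and $\alpha=0.1$, Theorem~\ref{thm:main} shows that the smoothed rule has coverage in $[0.9,\,0.9+10^{-7}]$ whenever $n\ge100$, for every $K$. For comparison, with the same noise rate, $K=10$ and $n=5000$, \citet{penso2025} tabulate margins of $0.059$ and $0.036$ for the methods of \citet{sesia2023} and \citet{clarkson2024}. They also report CIFAR-10 coverage of about $99.9\%$ when the noise is ignored.

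\subsection{Theoretical Analysis}

\subsubsection{General Analysis}

Our main result says that stochastic dominance is needed only in a signed sense. Throughout, let
\[
\rho_n=2\gamma\exp\Big(-\frac{(n+1)(1-\alpha)^2}{2\gamma^2}\Big).
\]

\begin{theorem}\label{thm:main}
Let $\qhat$ be given by Recipe~\ref{rec:one}, and suppose that $R(t)\le G(t)$ for all $t\in\R$. Then
\begin{equation}\label{eq:lower}
\P\big(\Yt\in\Chat(\Xt)\big)\ge1-\alpha .
\end{equation}
If in addition $G(t)\le R(t)+u$ for all $t\in\R$, then
\begin{equation}\label{eq:upper}
\P\big(\Yt\in\Chat(\Xt)\big)\le1-\alpha+u+\frac{\gamma}{n+1}+r_n,
\end{equation}
where $r_n=2\gamma\,\P\big(\sum_{i=1}^{n+1}W_i\le(n+1)\alpha\big)\le\rho_n$, and for every $x>0$,
\begin{equation}\label{eq:conc}
\P\Big(|R(\qhat)-\alpha|>u+\frac{2\gamma}{n}+x\Big)\le4e^{-nx^2/(8\gamma^2)} .
\end{equation}
These statements hold for both rules. For the smoothed rule, the term $\gamma/(n+1)$ can be deleted from \eqref{eq:upper}.
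\end{theorem}

For unit weights we have $r_n=0$, and \eqref{eq:lower}--\eqref{eq:upper} become Theorem~1 of \citet{einbinder2024}. The bound \eqref{eq:conc} matters because exact marginal coverage alone is cheap: one could output all labels with probability $1-\alpha$ and no label otherwise. It shows that, when $u=0$, almost every run of the recipe has coverage near the target.

The idea of the proof is as follows. Insert an additional signed score into the sorted list. Whether it lies above the threshold computed from the other $n$ depends only on the running totals before it, and its own weight does not affect those. The leave-one-out errors therefore add up to the running total at the stopping time, which is within one step of $b$. The running total need not be monotone, but each point must contribute to it only once. All proofs are in Appendix~\ref{app:proofs}.

We next give a general way to obtain $G=R$. Write $\|\mu\|=\mu^+(\R)+\mu^-(\R)$ for the total variation norm of a signed measure, and likewise on other spaces.

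\begin{definition}\label{def:unbiased}
\emph{Unbiased labels of norm $\gamma$} are observable signed measures $M_i$ on the label space such that the pairs $(X_i,M_i)$ are i.i.d.\ and independent of the test point, $\|M_i\|\le\gamma$, and
\[
\E\int f(X_i,y)\,M_i(dy)=\E f(\Xt,\Yt)\qquad\text{for all bounded measurable }f.
\]
We write $\mu_i$ for the image of $M_i$ under $s(X_i,\cdot)$, and put $\ell_i(t)=\mu_i((t,\infty))$.
\end{definition}

Thus $\E\ell_i(t)=R(t)$. Here the convention of Remark~\ref{rem:ties} means that the measure $\E|\mu_1|$ has no atoms. The function $\ell_i$ may have many jumps, so we sample one of them.

\begin{definition}\label{def:draw}
A \emph{draw from $\mu$ at height $H\ge\|\mu\|$} is a pair $(S,W)$ with
\[
\P(S\in A,\ W=\pm H)=\mu^\pm(A)/H\qquad\text{for Borel }A\subseteq\R.
\]
With the remaining probability (or always, if $H=0$), we set $W=0$ and $S\sim\mathrm{Unif}(0,1)$.
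\end{definition}

A draw satisfies $\E[W\ind{S>t}]=\mu((t,\infty))$. Hence independent draws from the $\mu_i$ have $G=R$, and Theorem~\ref{thm:main} applies with $u=0$.

\begin{cor}\label{cor:exact}
Given unbiased labels of norm $\gamma$, apply the smoothed rule to draws from $\mu_1,\dots,\mu_n$ at height $\gamma$. Then, for every $n$,
\begin{equation}\label{eq:exact}
1-\alpha\le\P\big(\Yt\in\Chat(\Xt)\big)\le1-\alpha+\rho_n,
\end{equation}
and \eqref{eq:conc} holds with $u=0$.
\end{cor}

\subsubsection{Regression}

Suppose that $\tY=Y+Z$, where $Z$ is independent of $(X,Y)$ and has a known law $P_Z$. Convolution with a continuous law cannot be undone by a finite signed measure. We can, however, exchange $Z$ for a much smaller perturbation $\xi$, and then apply a fresh copy of that perturbation at test time.

\begin{prop}\label{prop:reg}
Let $\xi$ be independent of the data. Suppose that its law equals $P_Z*M$ for a signed measure $M$ with $\|M\|\le\gamma$. Compute $\qhat$ as in Corollary~\ref{cor:exact} from $M_i=\delta_{\tY_i}*M$, and output
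\[
\Chat(\Xt)=\{y:s(\Xt,y+\xi)\le\qhat\}.
\]
\begin{enumerate}
\item[(a)] This set satisfies \eqref{eq:exact}.
\item[(b)] Let $\xi=h\xi_0$, where $\xi_0$ has characteristic function $(1-|\omega|)_+$. If the characteristic function of $Z$ has no zeros, then a suitable $M$ of finite norm exists for every $h>0$. For $Z\sim\mathcal N(0,\sigma^2)$, one can take $\gamma=(2+\sigma^2/h^2)e^{\sigma^2/(2h^2)}$.
\item[(c)] In the setting of (b), let $h_n\to0$ so slowly that $\gamma_n^2/n\to0$. If $s$ is continuous in $y$ and $R(t)=\alpha$ has a unique solution $q^*$, then $(\qhat,\xi)\to(q^*,0)$ in probability.
\end{enumerate}
\end{prop}

The perturbation translates the set and leaves its length unchanged. For Gaussian noise, $h_n=\sigma\sqrt{2/\log n}$ gives $\gamma_n=O(n^{1/4}\log n)$. The excess coverage then decays faster than any power of $n$, while the threshold converges to the noiseless oracle. Neither symmetry nor unimodality of $Y\mid X$ is needed.

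\subsubsection{Classification}

Let the labels take $K$ values, and suppose that $\P(\tY=j\mid X,Y=y)=T_{yj}$.

\begin{cor}\label{cor:class}
If $T$ is known and invertible, then $M_i(\{y\})=(T^{-1})_{\tY_i,y}$ defines unbiased labels of norm $\gamma=\max_j\sum_y|(T^{-1})_{jy}|$. Consequently, \eqref{eq:exact} holds for every score and every law of $(X,Y)$.
\end{cor}

The matrix may be a known function of $x$, in which case $\gamma$ is also maximized over $x$. Partial knowledge of the noise already helps. Under the hypothesis of \citet{einbinder2024}, any positive lower bound on the flip rate shrinks their term $u$.

\begin{cor}\label{cor:partial}
Consider random flip noise with an unknown rate $\epsilon\in[\epsilon_0,1)$, where $\epsilon_0>0$ is known, and suppose that $R\le\tilde R\le R+u$. Apply the smoothed rule to \eqref{eq:flip} with $\epsilon_0$ in place of $\epsilon$. Then
\[
1-\alpha\le\P\big(\Yt\in\Chat(\Xt)\big)\le1-\alpha+\frac{1-\epsilon_0/\epsilon}{1-\epsilon_0}\,u+\rho_n .
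\]
\end{cor}

\subsubsection{Removing the Cost of Sampling}

Earlier noise-adaptive methods are versions of the \emph{plug-in rule with margin $\beta$},
\begin{equation}\label{eq:plugin}
\qhat_\beta=\inf\{t:\hat R(t)\le\alpha-\beta\},\qquad \hat R(t)=\frac1n\sum_{i=1}^n\ell_i(t).
\end{equation}
This rule uses all of $\mu_i$, whereas Corollary~\ref{cor:exact} uses a single draw and so has a larger variance. To close this gap, we first locate the threshold roughly and then randomize only inside a small window. After a strictly increasing transformation, we may assume that $s$ takes values in $(0,1)$.

\begin{recipe}[Two-stage calibration]\label{rec:two}
Given $n\ge2$ unbiased labels of norm $\gamma$, put $m=\lfloor n^{3/4}\rfloor$ and $\theta=\alpha(1-\alpha)n^{-1/4}$.
\begin{enumerate}
\item Draw from $\mu_1,\dots,\mu_m$ at height $\gamma$. Apply the plain rule to these draws at levels $\alpha+\theta$ and $\alpha-\theta$, obtaining thresholds $t_-\le t_+$.
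\item For $i>m$, let $\mu_i'=\mu_i|_{(t_-,t_+]}+\ell_i(t_+)\,\mathrm{Unif}(1,2)$. Draw from $\mu_i'$ at height $\|\mu_i'\|$, which is at most $\gamma$.
\item Apply the plain rule at level $\alpha$ to these $n-m$ draws, obtaining $q'$. Output $\qhat=\max(q',t_-)$.
\end{enumerate}
\end{recipe}

\begin{theorem}\label{thm:two}
There is a constant $C$, depending only on $\alpha$ and $\gamma$, such that Recipe~\ref{rec:two} satisfies
\[
1-\alpha\le\P\big(\Yt\in\Chat(\Xt)\big)\le1-\alpha+\frac{\gamma}{n}+Cn^{-5/4}
\]
for every $n\ge2$. Moreover, for any fixed distribution under which $R(t)=\alpha$ has a unique solution $q^*$,
\begin{equation}\label{eq:linear}
\sqrt n\,\big(R(\qhat)-\alpha\big)=-\frac1{\sqrt n}\sum_{i=1}^n\big(\ell_i(q^*)-\alpha\big)+o_P(1).
\end{equation}
The plug-in rule with no margin has the same expansion, so $R(\qhat)-R(\qhat_0)=o_P(n^{-1/2})$.
\end{theorem}

Finite-sample validity therefore costs nothing at first order, in either bias or variance.

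\begin{remark}[Unknown noise with audits]\label{rem:audit}
Let the noise be arbitrary, and suppose that $Y_i$ is revealed when an independent $A_i\sim\mathrm{Bernoulli}(\pi)$ equals one, where $\pi\in(0,1)$ is known. Then
\[
M_i=\delta_{\tY_i}+(A_i/\pi)(\delta_{Y_i}-\delta_{\tY_i})
\]
has conditional mean $\delta_{Y_i}$ and norm at most $2/\pi-1$, so Corollary~\ref{cor:exact} and Theorem~\ref{thm:two} apply. Let $p$ be the probability that the clean and noisy scores fall on opposite sides of $q^*$. Conditioning on $(X_i,Y_i,\tY_i)$ shows that the limiting variance in \eqref{eq:linear} is $\alpha(1-\alpha)+(1/\pi-1)p$. Calibrating on the audited points alone gives $\alpha(1-\alpha)/\pi$, which is larger whenever $p<\alpha(1-\alpha)$.
\end{remark}

Table~\ref{tab:summary} collects the guarantees.

\begin{table}[ht]
\centering
\caption{Upper bounds on coverage minus $1-\alpha$. The lower bound is $0$ in every row.}
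\label{tab:summary}
\begin{tabular}{lll}
\toprule
Information about the noise & Excess coverage & Result\\
\midrule
Dominance, flip rate at least $\epsilon_0$ & $u(1-\epsilon_0/\epsilon)/(1-\epsilon_0)+\rho_n$ & Corollary~\ref{cor:partial}\\
Known invertible matrix & $\rho_n$ & Corollary~\ref{cor:class}\\
Known additive law & $\rho_n$ & Proposition~\ref{prop:reg}\\
Random audits only & $\rho_n$ & Remark~\ref{rem:audit}\\
Unbiased labels, two stages & $\gamma/n+O(n^{-5/4})$ & Theorem~\ref{thm:two}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Disclaimer: Two Impossibility Results}

One might hope that a sharper analysis of \eqref{eq:plugin} would give the same accuracy. This fails even for binary labels.

\begin{prop}[No fixed margin suffices]\label{prop:plugin}
Let $K=2$ and $\alpha<1/2$, and consider random flip noise with a known rate $\epsilon\in(0,1)$. Take $X\in\R^2$, $s(x,y)=x_y$, and the unbiased labels of Corollary~\ref{cor:class}. There is $c>0$ such that, for all sufficiently large $n$ and every $\beta\in\R$, some law of $(X,Y)$ with atomless scores has
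\[
\big|\E R(\qhat_\beta)-\alpha\big|\ge c/\sqrt n .
\]
\end{prop}

The invertibility assumption in Corollary~\ref{cor:class} cannot be dropped either.

\begin{prop}[Invertibility is necessary]\label{prop:singular}
If $T$ is singular, there are a score and two laws of $(X,Y)$ with the following property. For any $n$, any possibly randomized threshold computed from the noisy calibration data that satisfies \eqref{eq:lower} under both laws has $\P(R(\qhat)=0)\ge1-\alpha$ under one of them.
\end{prop}

Hence, for a known $T$, thresholds that are always valid and always satisfy $R(\qhat)\to\alpha$ in probability exist if and only if $T$ is invertible.

\section{Signed Risk Control Under Label Noise}

\subsection{Problem Setup}

We now replace miscoverage by a loss $L(y,\Chat_\lambda(x))$, where $\lambda\in[-\infty,\infty]$ indexes a family of predictions. We assume that, as a function of $\lambda$, the loss is right-continuous, is continuous at $\pm\infty$, vanishes at $+\infty$, and has total variation at most $B$. We do not assume that it is monotone. There is then a signed measure $\kappa_{x,y}$ with $\|\kappa_{x,y}\|\le B$ and $L(y,\Chat_\lambda(x))=\kappa_{x,y}((\lambda,\infty))$.

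Given unbiased labels of norm $\gamma$, put
\[
\mu_i=\int\kappa_{X_i,y}\,M_i(dy),\qquad \Gamma=\gamma B,
\]
so that $\|\mu_i\|\le\Gamma$. We again assume that $\E|\mu_1|$ has no atoms. This can be arranged by replacing $\lambda$ with $\lambda+\eta U$, as in Remark~\ref{rem:ties}.

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:risk}
Let $\hat\lambda$ be the output of the smoothed rule, with $\Gamma$ in place of $\gamma$, applied to draws from $\mu_1,\dots,\mu_n$ at height $\Gamma$. Then
\[
\E L\big(\Yt,\Chat_{\hat\lambda}(\Xt)\big)\le\alpha .
\]
If some fixed $\lambda_0$ has clean risk at least $\alpha+d$, where $d>0$, then also
\[
\E L\big(\Yt,\Chat_{\hat\lambda}(\Xt)\big)\ge\alpha-2\Gamma e^{-(n+1)d^2/(2\Gamma^2)} .
\]
\end{theorem}

This is informative even for clean labels, where $M_i=\delta_{Y_i}$ and $\gamma=1$. It controls a non-monotone risk with no margin and no stability assumption. The first bound holds for every $n$, and the second becomes useful when $n$ is large compared with $\Gamma^2/d^2$.

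\section{Discussion}

\subsection{Related Work}

Besides \citet{einbinder2024}, the closest works are \citet{sesia2023}, \citet{clarkson2024}, \citet{penso2025} and \citet{bortolotti2025}. They invert a noise matrix to estimate the clean coverage, and then apply a correction of order $n^{-1/2}$. Our improvement concerns marginal coverage. The high-probability guarantee of \citet{penso2025} is a different requirement, which needs a margin of that order even without noise. \citet{xi2025} use unbiased gradients for online calibration under uniform noise and obtain a coverage error of order $n^{-1/2}$. In regression, \citet{cohen2025} estimate the noiseless threshold for a known noise kernel. \citet{zheng2026} obtain valid sets for latent quantities by inverting a conformal set for the observed response.

With nonnegative weights, the plain rule is conformal risk control \citep{angelopoulos2024} for the losses $W_i\ind{S_i>t}$, and the smoothed rule follows the randomization of \citet{vovk2005}. Scanning a non-monotone empirical risk from its safe end also appears in \citet{angelopoulos2024}, with an asymptotic guarantee, and in \citet{prinster2026}, under Lipschitz and stability conditions. For general non-monotone losses on a grid, \citet{angelopoulos2026} and \citet{aldirawi2026} bound the excess risk by $n^{-1/2}$ up to logarithms. The latter show that their rate is sharp for the standard selector, a result in the same spirit as Proposition~\ref{prop:plugin}. Their assumption at the safe endpoint is weaker than ours.

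Several of our ingredients are borrowed. Unbiased losses built from $T^{-1}$ go back to \citet{natarajan2013} and \citet{patrini2017}. The measure $M$ in Proposition~\ref{prop:reg} is a deconvolution kernel \citep{stefanski1990}. The audit construction is augmented inverse probability weighting \citep{robins1994}. Sampling a signed measure to cancel a known noise channel is used in quantum error mitigation \citep{temme2017}. Lemma~\ref{lem:identity} can be viewed as an exchangeable analogue of Wald's identity, and stopped scans over signed statistics are familiar from false discovery rate control \citep{barber2015}. To our knowledge, the reduction to one signed jump per calibration point, and the coverage and risk guarantees that follow from it, are new.

\subsection{Future Research Directions}

Our procedures are randomized, and their gain over standard conformal prediction requires some information about the noise. It would be useful to know the best accuracy attainable when $T$ is only known to lie in a given set. For multi-label noise, $\gamma$ can grow exponentially with the number of labels, which calls for constructions tailored to the loss. Finally, our results are theoretical, and the choice between the two recipes at moderate sample sizes deserves an empirical study.

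\appendix

\section{Mathematical Proofs}\label{app:proofs}

\subsection{General Analysis}

Let $(S_{n+1},W_{n+1})$ be an additional independent signed score. Sort all $n+1$ pairs by decreasing score, and denote the sorted pairs by $(S'_{(j)},W'_{(j)})$, with $S'_{(0)}=+\infty$. Let $N'_0=0,N'_1,\dots,N'_{n+1}$ be their running totals. Let $\tau$ be the first $j$ with $N'_j>b$, and put $\tau=n+1$ if there is none.

\begin{lemma}[Leave-one-out identity]\label{lem:identity}
For any fixed $b$, the threshold in Recipe~\ref{rec:one} satisfies $\E G(\qhat)=\E N'_\tau/(n+1)$.
\end{lemma}

\begin{proof}
For $1\le r\le n+1$, let $\qhat^{(r)}$ be the threshold computed, with the same $b$, after deleting the pair of rank $r$. The running totals of this reduced sample agree with $N'_j$ for $j\le r-1$.

If $\tau\le r-1$, the reduced scan also stops at $\tau$, so $\qhat^{(r)}=S'_{(\tau)}>S'_{(r)}$. If $\tau\ge r$, none of $N'_0,\dots,N'_{r-1}$ exceeds $b$. Then $\qhat^{(r)}$ is either a score of rank greater than $r$ or $-\infty$, so $\qhat^{(r)}<S'_{(r)}$. Therefore
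\[
\sum_{r=1}^{n+1}W'_{(r)}\ind{S'_{(r)}>\qhat^{(r)}}=\sum_{r=1}^{\tau}W'_{(r)}=N'_\tau .
\]
Index the left side by the original data points instead of their ranks. By exchangeability, each term then has expectation $\E[W_{n+1}\ind{S_{n+1}>\qhat}]$, which equals $\E G(\qhat)$ by independence.
\end{proof}

\begin{lemma}\label{lem:mean}
Both rules satisfy $\E G(\qhat)\le\alpha$. Suppose also that $G(t_0)\ge\alpha+d$ for some $t_0\in[-\infty,\infty)$ and $d>0$, and put
\[
p_0=\P\Big(\sum_{i=1}^{n+1}W_i\ind{S_i>t_0}\le(n+1)\alpha\Big).
\]
Then $p_0\le e^{-(n+1)d^2/(2\gamma^2)}$. The plain rule has $\E G(\qhat)\ge\alpha-\gamma/(n+1)-2\gamma p_0$, and the smoothed rule has $\E G(\qhat)\ge\alpha-2\gamma p_0$.
\end{lemma}

\begin{proof}
The bound on $p_0$ is Hoeffding's inequality. Let $F$ be the event that no $N'_j$ exceeds $b$. The sum defining $p_0$ is one of the $N'_j$, and $b\le(n+1)\alpha$, so $\P(F)\le p_0$. For the lower bounds we also use that $\alpha<G(t_0)\le\gamma$ and $N'_\tau\ge-(n+1)\gamma$.

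\emph{Plain rule.} If $\tau=0$, then $N'_\tau=0$. Otherwise $N'_\tau\le N'_{\tau-1}+\gamma\le b+\gamma$. In both cases $N'_\tau\le(n+1)\alpha$. Outside $F$ we have $N'_\tau>b$, so $N'_\tau\ge b-2\gamma(n+1)\mathbf 1_F$ always. Now apply Lemma~\ref{lem:identity}.

\emph{Smoothed rule.} Put $k=\lfloor b/\gamma\rfloor+1$, which is nonnegative because $b>-\gamma$. Since $\E\lfloor a+1-V\rfloor=a$ for every real $a$, we have $\E[k\gamma]=(n+1)\alpha$. The running total starts at zero and moves in steps of $0$ or $\pm\gamma$. Hence $N'_\tau=k\gamma$ outside $F$, and $N'_\tau\le b<k\gamma$ on $F$. If $\alpha<\gamma$, then $k\le n+1$, and so $N'_\tau\ge k\gamma-2\gamma(n+1)\mathbf 1_F$. Apply Lemma~\ref{lem:identity} conditionally on $V$ and average.
\end{proof}

We also need a maximal inequality, which follows from standard arguments.

\begin{lemma}\label{lem:max}
Let $\nu_1,\dots,\nu_n$ be i.i.d.\ random signed measures on $\R$ with $\|\nu_i\|\le\gamma$, and let
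\[
\Delta=\sup_t\Big|\frac1n\sum_{i=1}^n\nu_i((t,\infty))-\E\nu_1((t,\infty))\Big| .
\]
Then $\E\Delta^2\le8\,\E\|\nu_1\|^2/n$, and $\P(\Delta>x)\le4e^{-nx^2/(8\gamma^2)}$ for all $x>0$.
\end{lemma}

\begin{proof}
Draw $(S_i,W_i)$ from $\nu_i$ at height $\|\nu_i\|$, and let $e_i$ be independent uniform signs. Let $\Phi\ge0$ be convex and nondecreasing on $[0,\infty)$. Conditional Jensen's inequality and symmetrization \citep[Lemma~2.3.1]{vdvw1996} give
\begin{align*}
\E\Phi(n\Delta)
&\le\E\Phi\Big(\sup_t\Big|\sum_i\big(W_i\ind{S_i>t}-\E[W_i\ind{S_i>t}]\big)\Big|\Big)\\
&\le\E\Phi\Big(2\sup_t\Big|\sum_ie_iW_i\ind{S_i>t}\Big|\Big)
\le2\,\E\Phi\Big(2\Big|\sum_ie_iW_i\Big|\Big).
\end{align*}
For the last step, condition on the draws and sort them. The sums indexed by $t$ are then partial sums $P_j$ of independent symmetric variables, and L\'evy's inequality states that $\P(\max_j|P_j|>z)\le2\P(|P_n|>z)$.

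Taking $\Phi(z)=z^2$ proves the first claim. Taking $\Phi(z)=e^{az}$ gives $\E e^{an\Delta}\le4e^{2a^2n\gamma^2}$. Markov's inequality with $a=x/(4\gamma^2)$ proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumed inequalities extend to $t=\pm\infty$ by taking limits. In particular $\gamma\ge G(-\infty)\ge1$. Lemma~\ref{lem:mean} gives $\E R(\qhat)\le\E G(\qhat)\le\alpha$, which is \eqref{eq:lower}. For \eqref{eq:upper} and its smoothed version, use $\E R(\qhat)\ge\E G(\qhat)-u$ and Lemma~\ref{lem:mean} with $t_0=-\infty$ and $d=1-\alpha$.

For \eqref{eq:conc}, put $\hat G(t)=n^{-1}\sum_{i\le n}W_i\ind{S_i>t}$ and $\Delta=\sup_t|\hat G(t)-G(t)|$. There are three cases.
\begin{itemize}
\item If $1\le J\le n$, then $n\hat G(\qhat)=N_{J-1}\in(b-\gamma,b]$, and hence
\begin{equation}\label{eq:root}
|\hat G(\qhat)-\alpha|\le2\gamma/n .
\end{equation}
\item If $J=0$, then $R(\qhat)=0$ and $b<0$, so $\alpha<\gamma/(n+1)$.
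\item If the scan never stops, then $R(\qhat)=1\le G(-\infty)\le b/n+\Delta\le\alpha+\gamma/n+\Delta$.
\end{itemize}
In each case $|R(\qhat)-\alpha|\le u+2\gamma/n+\Delta$. Apply Lemma~\ref{lem:max} with $\nu_i=W_i\delta_{S_i}$.

Finally, we justify the last sentence of Remark~\ref{rem:ties}. As $\eta\downarrow0$, the perturbed threshold converges to the unperturbed threshold with ties ordered by the variables $U$. A test label missed by the unperturbed set is therefore missed by the perturbed set for all small $\eta$. Fatou's lemma transfers \eqref{eq:lower}.
\end{proof}

\subsection{Regression}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
(a) By independence and Fubini's theorem,
\[
\E\int f(X_i,y)\,M_i(dy)=\E\int f(X_i,Y_i+Z_i+y)\,M(dy)=\E f(\Xt,\Yt+\xi).
\]
Thus the $M_i$ are unbiased labels for the response $\Yt+\xi$. Since $\Yt\in\Chat(\Xt)$ exactly when $s(\Xt,\Yt+\xi)\le\qhat$, Corollary~\ref{cor:exact} applies.

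(b) We use the local form of Wiener's lemma \citep[Chapter~1]{reiter2000}: if the Fourier transform of $f\in L^1(\R)$ has no zeros on a compact set, then some $g\in L^1(\R)$ has $\hat f\hat g=1$ on that set. Apply it to the density $f$ of $P_Z*\mathcal N(0,1)$ and the set $[-1/h,1/h]$, which supports the transform of $P_\xi$. Comparing transforms shows that $M=P_\xi*\mathcal N(0,1)*g$ satisfies $P_Z*M=P_\xi$. The real part of $M$ satisfies the same equation and has finite norm.

For Gaussian noise, rescale by $h$ and put $a=\sigma^2/h^2$. We may take $M$ to have the real density $g$ whose transform is $\psi(\omega)=(1-|\omega|)_+e^{a\omega^2/2}$. This function is Lipschitz and supported on $[-1,1]$, with $|\psi|\le e^{a/2}$ and $|\psi'|\le(1+a)e^{a/2}$. By Cauchy--Schwarz and Plancherel,
\[
\|g\|_1^2\le\pi\int(1+y^2)g(y)^2\,dy=\tfrac12\big(\|\psi\|_2^2+\|\psi'\|_2^2\big)\le(2+a)^2e^{a}.
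\]

(c) Let $R_n$ be the tail function of $s(\Xt,\Yt+h_n\xi_0)$. Continuity of $s$ and of $R$ gives $R_n\to R$ pointwise. By \eqref{eq:conc}, $R_n(\qhat)\to\alpha$ in probability. For every $z>0$ we have $R(q^*-z)>\alpha>R(q^*+z)$. Since $R_n$ is monotone, $\P(|\qhat-q^*|>z)\to0$. Also $h_n\xi_0\to0$.
\end{proof}

\subsection{Classification}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
We have $\E[M_i(\{y\})\mid X_i,Y_i]=\sum_jT_{Y_i,j}(T^{-1})_{jy}=\ind{Y_i=y}$, and $\|M_i\|\le\gamma$ by definition. Apply Corollary~\ref{cor:exact}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
Here $G=(\tilde R-\epsilon_0Q)/(1-\epsilon_0)$ and $\tilde R-R=\epsilon(Q-R)$. Therefore
\[
G-R=\frac{\epsilon-\epsilon_0}{1-\epsilon_0}(Q-R)=\frac{1-\epsilon_0/\epsilon}{1-\epsilon_0}(\tilde R-R),
\]
and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Two-Stage Calibration}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
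Put $n'=n-m$. Conditionally on the first stage, the second-stage draws are i.i.d.\ with atomless scores. In this proof $G$, $\hat G$ and $b$ refer to those draws, and $\Delta=\sup_t|\hat G(t)-G(t)|$.

\emph{Step 1: validity.} The scan can stop at a data point only if its weight is positive. This leaves three possibilities.
\begin{itemize}
\item If $q'>1$, then $R(\qhat)=0$ and $0\le G(q')\le R(t_+)\le1$.
\item If $q'\in(t_-,t_+]\cap(0,1)$, then $\qhat=q'$ and $G(q')=R(q')-R(t_+)+R(t_+)=R(\qhat)$.
\item If $q'=-\infty$, then $\qhat=t_-$ and $G(q')=R(t_-)=R(\qhat)$.
\end{itemize}
Hence
\begin{equation}\label{eq:sandwich}
G(q')-\ind{q'>1}\le R(\qhat)\le G(q').
\end{equation}
Lemma~\ref{lem:mean}, applied conditionally, gives $\E R(\qhat)\le\alpha$.

\emph{Step 2: excess coverage.} By enlarging $C$, we may assume that $2\gamma/m\le\theta/4$ and $\gamma/n'\le\theta/4$. Let $\mathcal E$ be the event that
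\[
|R(t_-)-(\alpha+\theta)|\le\theta/2\quad\text{and}\quad|R(t_+)-(\alpha-\theta)|\le\theta/2 .
\]
By \eqref{eq:conc}, $\P(\mathcal E^c)\le8e^{-m\theta^2/(128\gamma^2)}$.

Condition on a first stage in $\mathcal E$. Then $G(-\infty)\ge\alpha+\theta/2$, so Lemma~\ref{lem:mean} gives
\[
\E G(q')\ge\alpha-\frac{\gamma}{n'+1}-2\gamma e^{-n'\theta^2/(8\gamma^2)} .
\]
If $q'>1$, then $\hat G(t)>b/n'\ge\alpha-\gamma/n'$ for some $t\ge1$, whereas $G(t)\le R(t_+)\le\alpha-\theta/2$. If $q'=-\infty$, then $\hat G(-\infty)\le b/n'\le\alpha$. Either event forces $\Delta>\theta/4$. By Lemma~\ref{lem:max}, still conditionally,
\begin{equation}\label{eq:outside}
\P(q'>1\text{ or }q'=-\infty)\le4e^{-n'\theta^2/(128\gamma^2)} .
\end{equation}
Combine these bounds with \eqref{eq:sandwich}, and use $R\ge0$ on $\mathcal E^c$. Since $m\theta^2$ has order $n^{1/4}$ and $\gamma/(n'+1)=\gamma/n+O(n^{-5/4})$, the upper bound follows.

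\emph{Step 3: expansion for $\qhat$.} On $\mathcal E$ we have $t_-<q^*<t_+$. Uniqueness of $q^*$ and $\theta\to0$ imply that $t_\pm\to q^*$ in probability. The finite measure $\bar\mu=\E|\mu_1|$ has no atoms, so $\bar w=\bar\mu((t_-,t_+])\to0$ in probability. By \eqref{eq:outside}, the second case of Step~1 holds with probability tending to one. In that case \eqref{eq:root} gives
\begin{equation}\label{eq:inversion}
R(\qhat)-\alpha=-(\hat G-G)(\qhat)+O(1/n).
\end{equation}

For $t<1$ and $i>m$, we have almost surely
\[
W_i\ind{S_i>t}=\ell_i(q^*)+D_i+W_i\ind{t<S_i<1},\qquad D_i=W_i\ind{S_i>1}-\ell_i(q^*).
\]
Put $a_i=\ell_i(t_+)$ and $w_i=|\mu_i|((t_-,t_+])$. The height of the draw is $|a_i|+w_i\le\gamma$. Given $\mu_i$ and the first stage, $W_i\ind{S_i>1}$ has mean $a_i$ and variance $|a_i|w_i$, while $W_i^2\ind{S_i<1}$ has mean $(|a_i|+w_i)w_i$. On $\mathcal E$ we also have $|a_i-\ell_i(q^*)|\le w_i$. Thus, given a first stage in $\mathcal E$,
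\[
\E D_i^2\le\gamma\bar w,\qquad \E\big[W_i^2\ind{S_i<1}\big]\le\gamma\bar w .
\]
Apply Chebyshev's inequality to the $D_i$, and the second-moment bound of Lemma~\ref{lem:max} to $\nu_i=W_i\ind{S_i<1}\delta_{S_i}$. Since $\bar w\to0$ in probability,
\[
\sup_{t<1}\Big|(\hat G-G)(t)-\frac1{n'}\sum_{i>m}\big(\ell_i(q^*)-\alpha\big)\Big|=o_P(n^{-1/2}).
\]
Finally, $n'/n\to1$ and $\sum_{i\le m}(\ell_i(q^*)-\alpha)=O_P(\sqrt m)=o_P(\sqrt n)$. Together with \eqref{eq:inversion}, this proves \eqref{eq:linear}.

\emph{Step 4: expansion for $\qhat_0$.} By Lemma~\ref{lem:max}, $\hat R\to R$ uniformly in probability, so $\qhat_0\to q^*$ in probability. Because $\bar\mu$ has no atoms, almost surely no two of the $\mu_i$ share an atom. The jumps of $\hat R$ are therefore at most $\gamma/n$ in size, and $|\hat R(\qhat_0)-\alpha|\le\gamma/n$ whenever $\qhat_0$ is finite.

Choose deterministic intervals $I_n$, centered at $q^*$ and shrinking to it, with $\P(\qhat_0\in I_n)\to1$. The restrictions $\mu_i|_{I_n}$ have mean squared norm at most $\gamma\bar\mu(I_n)\to0$. Lemma~\ref{lem:max} then gives $(\hat R-R)(\qhat_0)=(\hat R-R)(q^*)+o_P(n^{-1/2})$, which proves the expansion.
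\end{proof}

\subsection{Impossibility Results}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
In both of our constructions, $Y=1$ always and $X$ is a function of $U\sim\mathrm{Unif}(0,1)$. Put $A_i=(T^{-1})_{\tY_i,1}$. This variable is bounded, is independent of $U_i$, and has mean $1$ and some variance $v>0$. The rows of $T^{-1}$ sum to one, so
\[
\ell_i(t)=A_i\ind{X_{i1}>t}+(1-A_i)\ind{X_{i2}>t}.
\]
Define
\[
\sigma_1^2=\alpha(1-\alpha)+\alpha v,\qquad
\sigma_2^2=\alpha(1-\alpha)+(1-\alpha)v,\qquad
c_0=\frac{\sigma_2-\sigma_1}{\sqrt{2\pi}}>0 .
\]
Put $\beta_n=c_0/(2\sqrt n)$, $a_n=\alpha-\beta_n$ and $t_n=1-a_n$, and take $n$ large enough that $a_n>0$. Note that $R(\qhat_\beta)$ is nonincreasing in $\beta$.

\emph{Case $\beta\ge\beta_n$.} Take $X=(U,U)$. Then $\ell_i(t)=\ind{U_i>t}$, and $\qhat_{\beta_n}$ is the $(\lfloor na_n\rfloor+1)$-th largest of the $U_i$. Hence
\[
\E R(\qhat_\beta)\le\frac{\lfloor na_n\rfloor+1}{n+1}\le\alpha-\frac{c_0}{2\sqrt n}+\frac1n .
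\]

\emph{Case $\beta<\beta_n$.} Take $X=(U,\,t_n+U/n)$, so that $R(t)=1-t$ on $[0,1]$. Write $q=\qhat_{\beta_n}$, and define
\[
\zeta_1=\frac1{\sqrt n}\sum_i\big(A_i\ind{U_i>t_n}-a_n\big),\qquad
\zeta_2=\zeta_1+\frac1{\sqrt n}\sum_i(1-A_i).
\]
The summands of $\zeta_2$ are $t_n-A_i\ind{U_i\le t_n}$. By the central limit theorem for bounded triangular arrays, $\zeta_j$ converges in law to $\mathcal N(0,\sigma_j^2)$. Both sequences are bounded in $L^2$. Writing $\zeta^\pm$ for positive and negative parts, we obtain $\E[\zeta_2^--\zeta_1^+]\to c_0$.

Fix $z_0>0$, and apply Lemma~\ref{lem:max} to $A_i\delta_{U_i}$ restricted to $|t-t_n|\le z_0/\sqrt n$. Uniformly over $|z|\le z_0$, this gives
\[
\sqrt n\big(\hat R(t_n+z/\sqrt n)-a_n\big)=
\begin{cases}
-z+\zeta_2+o_P(1),&z<0,\\
-z+\zeta_1+o_P(1),&z\ge n^{-1/2}.
\end{cases}
\]
Fix $x>0$. The $\zeta_j$ are tight, so with probability tending to one the left side is negative at $z=\zeta_1^++x$, and also at $z=\zeta_2+x$ if $\zeta_2<-x$. Since $q$ is the infimum of the thresholds with $\hat R\le a_n$, it follows that $\sqrt n(q-t_n)\le\zeta_1^+-\zeta_2^-+2x$. Therefore, with probability tending to one,
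\begin{equation}\label{eq:bias}
\sqrt n\big(R(q)-a_n\big)\ge\zeta_2^--\zeta_1^+-2x .
\end{equation}

We always have $\hat R(q)\le a_n\le\hat R(q-)$, and $R$ is continuous, so $|R(q)-a_n|\le\sup_t|\hat R(t)-R(t)|$. By Lemma~\ref{lem:max}, both sides of \eqref{eq:bias} are bounded in $L^2$. The event on which \eqref{eq:bias} fails thus contributes $o(1)$ to their expectations. Letting $x\downarrow0$ gives $\liminf_n\sqrt n(\E R(q)-a_n)\ge c_0$. Hence
\[
\E R(\qhat_\beta)\ge\E R(q)\ge\alpha+\frac{c_0/2-o(1)}{\sqrt n}.
\]
The two cases prove the claim with $c=c_0/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:singular}]
Choose a nonzero row vector $v$ with $vT=0$. The rows of $T$ sum to one, so the entries of $v$ sum to zero. Normalizing its positive and negative parts gives probability vectors $p$ and $p'$ with disjoint supports and $pT=p'T$.

Let $X\sim\mathrm{Unif}(0,1)$ be independent of $Y$, where $Y\sim p$ or $Y\sim p'$. Take $s(x,y)=x+\ind{p'_y>0}$. The noisy data, and hence $\qhat$, have the same law in both cases. Under $p'$ the clean score exceeds $1$, so validity forces $\P(\qhat>1)\ge1-\alpha$. Under $p$ the clean score is below $1$, so $\qhat>1$ implies $R(\qhat)=0$.
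\end{proof}

\subsection{Risk Control}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
By Definitions~\ref{def:unbiased} and~\ref{def:draw}, the draws have signed tail function
\[
G(\lambda)=\E\int L\big(y,\Chat_\lambda(X_1)\big)\,M_1(dy)=\E L\big(\Yt,\Chat_\lambda(\Xt)\big)
\]
for every $\lambda\in[-\infty,\infty]$. Since $\hat\lambda$ is independent of the test point, its risk is $\E G(\hat\lambda)$. Lemma~\ref{lem:mean} does not require $G$ to be monotone. Applying it with $\Gamma$ in place of $\gamma$ and $t_0=\lambda_0$ gives both bounds.
\end{proof}

\end{document}
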